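\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Random versus fixed visit times in M/G/$\infty$ polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a polling system in which infinitely many servers visit a set of queues in cyclic order. Arrivals are Poisson, switch-over times are constant with a positive sum, and an interrupted service is resampled at the next visit. We ask whether anything is gained by letting the visit times vary. For a single queue, constant visit and intervisit times minimise the mean sojourn time among all timetables with the same means, for every choice of these means, \emph{if and only if} the service time has a decreasing failure rate (DFR). When all service times are DFR, one fixed visit time per queue is optimal among all cyclic timetables. Without this assumption, independent random visit times can beat the best fixed ones by an arbitrarily large factor. Finally, we allow the visit times to depend on the observed queues. For failure rates that are bounded, continuously differentiable, and either constant or of negative derivative, this reduces the mean number of customers in the system by a \emph{bounded} amount as the arrival rates are scaled up, and the reduction does not tend to zero.
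\end{abstract}

\section{Introduction}
In a polling system, several queues share a service facility that moves from one queue to the next. For the theory and its applications, see Takagi~\cite{takagi} and Boon, van der Mei and Winands~\cite{boon}. With road traffic in mind, Vlasiou and Yechiali~\cite{vy} introduced a version with infinitely many servers. These stay at each queue for a random time that does not depend on the state of the system. A customer whose service is cut short makes a fresh attempt at the next visit. Vlasiou and Yechiali derive the mean sojourn time and optimise the \emph{order} of the visits. The effect of the \emph{length} of the visits is examined only numerically. They observe that there is a best mean visit time, and that the shape of the visit time distribution matters.

In this paper, we ask whether the visit times should be random at all. Two lines of earlier work suggest that they should not. The first is the principle that regularity minimises delay. It was proved for arrivals to an exponential server by Hajek~\cite{hajek}. Altman, Gaujal and Hordijk~\cite{agh} and Gaujal, Hordijk and van der Laan~\cite{ghl} developed it for open-loop control of single-server vacation and polling models. The second is the theory of restarts. For one job with resampled attempts, restarting at constant intervals is optimal for \emph{every} service time distribution; see Luby, Sinclair and Zuckerman~\cite{lsz} and Pal and Reuveni~\cite{pal}, and see Bonomo, Yechiali and Reuveni~\cite{bonomo} for an application to queues. Evans and Ray~\cite{evans} show that random restarts can win when the difficulty of the job is unknown and is not resampled, a feature that is absent here.

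In the polling system, however, customers who arrive at different moments share one restart clock, and the answer turns out to depend on the service time. We obtain three results.

First, we characterise the service times for which regularity is optimal (Theorem~\ref{th:char}). If the service time is DFR, then no timetable, however irregular or dependent, gives a queue a smaller mean sojourn time than the constant timetable with the same mean visit and intervisit times. For \emph{every} other distribution, there are means for which the constant timetable is strictly improved by tossing a fair coin before each visit. No smoothness is assumed.

Second, if all service times are DFR, then the best cyclic timetable uses one fixed visit time per queue. Any local minimum of an explicit function gives these visit times (Theorem~\ref{th:opt}). If a single service time is not DFR, fixed visit times can lose an unbounded factor (Section~\ref{s:num}).

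Third, we consider a class of DFR distributions that includes the exponential and hyperexponential ones. For these, watching the queues in order to decide when to end a visit saves only a bounded number of customers as the arrival rates grow in proportion. This order is exact (Theorem~\ref{th:fb}).

Infinite-server queues with alternating on and off periods have also been analysed by Jayawardene and Kella~\cite{jk} and Pang and Zhou~\cite{pang}, for given distributions of these periods. Vidmar~\cite{vidmar} characterises, through ageing properties, the single jobs that are never harmed by a restart. That is a comparison between restarting and not restarting, whereas we compare timetables. For exponential service, our sojourn time is the detection time in the patrol model of Mellor et al.~\cite{mellor}, who study how two visits to a location should be arranged within a cycle. We know of no earlier comparison of timetables for general service times in the present model.

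The paper is organised as follows. Section~\ref{s:model} describes the model. In Section~\ref{s:soj} we compute the mean sojourn time and derive a lower bound that holds for every timetable. Section~\ref{s:var} contains the characterisation, and Section~\ref{s:num} illustrates the gain from randomisation. In Section~\ref{s:control} we optimise the visit times, first without and then with information on the state.

\section{Model description and notation}\label{s:model}
There are $N\geq2$ queues, visited in the cyclic order $1,\ldots,N$. Customers arrive at queue $i$ according to a Poisson process of rate $\lambda_i>0$. During a visit to queue $i$, all its customers are in service. Each of them draws a service time distributed as $B_i$, where $0<B_i<\infty$, at the polling instant or upon arrival during the visit. The customer leaves if this time elapses by the end of the visit. All arrival processes and service times are independent. The switch-over times are constants $d_i\geq0$ with $d=\sum_i d_i>0$. The system starts empty at a polling instant of queue 1, and $X_i(t)$ is the length of queue $i$ at time $t$.

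A \emph{timetable} prescribes in advance the length of every visit. Visits of length zero are allowed, but the switch-over times are always incurred. Random timetables that are independent of the arrivals and service times are treated by conditioning on their realisation. In the model of \cite{vy}, all visit times are independent and those at queue $i$ are distributed as $V_i$; we assume that $\e[V_i^2]<\infty$. Under a \emph{fixed-time rule} $\mathbf v=(v_1,\ldots,v_N)$, every visit to queue $i$ has length $v_i$.

When only one queue is considered, we drop its index and write
$$
F(t)=\p[B\leq t],\qquad g(t)=1-F(t),\qquad m(t)=\int_0^t g(s)\d s,\qquad M(t)=\int_0^t m(s)\d s .
$$
We say that $B$ is DFR if $g$ is positive and $\log g$ is convex on $[0,\infty)$. Equivalently, $B$ has a nonincreasing failure rate $h=-g'/g$. In that case $g$ is continuous, it is locally Lipschitz on $(0,\infty)$, and $F(t)>0$ for $t>0$.

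For one queue, a timetable is simply a sequence of non-overlapping visit intervals, finitely many of which start in any bounded time. Let $n(T)$ be the number of visits that start before $T$, and let $a(T)$ be the total visit time in $[0,T]$. For $u,v>0$, the timetable \emph{has means} $(v,u)$ if
$$
\frac{n(T)}{T}\to\frac1{u+v}\qquad\mbox{and}\qquad\frac{a(T)}{T}\to\frac{v}{u+v}.
$$
Thus $v$ is the mean visit time and $u$ is the mean intervisit time.

\subsection*{Law of motion}
Fix a timetable and put $x(t)=\e[X(t)]/\lambda$. Between visits, $x$ grows at rate one. Consider a visit that starts at time $\sigma$ with $x(\sigma)=x$. After $t$ time units, each initial customer is still present with probability $g(t)$, and the number of new customers present is Poisson with mean $\lambda m(t)$. Hence, as long as the visit lasts,
\begin{equation}\label{eq:lom}
x(\sigma+t)=xg(t)+m(t),\qquad \int_0^t x(\sigma+s)\d s=xm(t)+M(t).
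\end{equation}
In accordance with Little's law, we define the mean sojourn time under the timetable as $\liminf_{T\to\infty}T^{-1}\int_0^Tx(t)\d t$.

\section{Sojourn time}\label{s:soj}
\subsection{Independent visit times}\label{ss:iid}
Let the visit and intervisit times of a queue be independent, and distributed as $V$ and $U$ respectively. Both have finite variance, and $u=\e[U]>0$. Suppose that $\e[F(V)]>0$. By \eqref{eq:lom}, the values of $x$ at successive polling instants satisfy $x_{k+1}=x_kg(V_k)+m(V_k)+U_k$. This recursion forgets its initial value, and its stationary mean is
$$
\bar x=\frac{u+\e[m(V)]}{\e[F(V)]}.
$$
At the end of a visit the mean is $\bar x-u$. The integral of $x$ over a visit and the next intervisit period therefore has mean $\bar x\,\e[m(V)]+\e[M(V)]+(\bar x-u)u+\e[U^2]/2$. By the ergodic theorem, almost every realisation of the timetable has mean sojourn time
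\begin{equation}\label{eq:ES}
\e[S]=\frac{1}{u+\e[V]}\left(\e[M(V)]+\frac{(u+\e[m(V)])^2}{\e[F(V)]}-\frac{u^2}{2}+\frac{\Var U}{2}\right).
\end{equation}
This is a compact form of Equation~(4.5) of \cite{vy}. If $\e[F(V)]=0$, nobody is served, and we read \eqref{eq:ES} as $+\infty$. For constant $V=v$ and $U=u$, we get $\e[S]=\Phi(v,u)/(u+v)$, where
$$
\Phi(v,u)=M(v)+\frac{(u+m(v))^2}{F(v)}-\frac{u^2}{2}.
$$
For example, for exponential service with rate $\mu$ we have $\Phi(v,u)=(v+2u)/\mu+\frac12u^2\coth(\mu v/2)$.

\subsection{Arbitrary timetables}
In a general timetable, each visit affects all later ones through the customers it leaves behind. The next lemma collects this interaction into a sum of squares. For real $r$, define
$$
\psi_r(t)=M(t)+\frac{r^2}{2}-\frac{(r-m(t))^2}{1+g(t)},\qquad \theta(t)=\frac{1-g(t)}{1+g(t)} .
$$

\begin{lemma}\label{l:id}
Let $x,r\in\mathbb R$, $t\geq0$ and $\hat x=xg(t)+m(t)$. Then
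\begin{equation}\label{eq:id}
xm(t)+M(t)+\tfrac12(r-x)^2-\tfrac12(r-\hat x)^2=\psi_r(t)+\tfrac12\theta(t)(x+\hat x-r)^2 .
\end{equation}
Consequently, if $t_1,\ldots,t_{n(T)}$ are the lengths of the visits of a timetable, cut off at time $T$, then
\begin{equation}\label{eq:lb}
\int_0^Tx(t)\d t\geq r\,(T-a(T))+\sum_{k=1}^{n(T)}\psi_r(t_k)-\frac{r^2}{2}.
\end{equation}
Moreover, if $F(v)>0$ and $R(v,u)=2(u+m(v))/F(v)-u$, then
\begin{equation}\label{eq:dual}
\Phi(v,u)=ru+\psi_r(v)+\tfrac12\theta(v)\bigl(R(v,u)-r\bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We omit the argument $t$ and put $z=(r-m)/(1+g)$, so that $x+\hat x-r=(1+g)(x-z)$. Both sides of \eqref{eq:id} have derivative $(1-g^2)(x-z)$ with respect to $x$. At $x=z$ we have $r-\hat x=z$, so the left-hand side equals $M+r^2/2-(r-m)z=\psi_r$. This proves \eqref{eq:id}.

Now split $[0,T]$ into visits and intervisit periods. For each piece, take the integral of $x$ and subtract the increment of $\frac12(r-x)^2$. For a visit, the result is \eqref{eq:id}. For an intervisit period, it is $r$ times the length of the period, because $x$ has slope one. The increments add up to $\frac12(r-x(T))^2-\frac12r^2$, and dropping the nonnegative squares gives \eqref{eq:lb}.

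Finally, make the same computation over one period of the periodic solution, for which $x=(u+m(v))/F(v)$ and $\hat x=x-u$. The increments cancel, and we obtain \eqref{eq:dual}.
\end{proof}

\section{The effect of variability in the visit times}\label{s:var}
The role of the failure rate comes from the following lemma. Put $\varphi_r=M+2rm-r^2F$.

\begin{lemma}\label{l:cx}
If $B$ is DFR, then $\varphi_r$ and $\psi_r$ are convex on $[0,\infty)$ for every real $r$.
\end{lemma}

\begin{proof}
Assume first that $g$ is twice continuously differentiable. Then $g'=-gh$ and $g''=g(h^2-h')$, so
\begin{equation}\label{eq:phi2}
\varphi_r''=g+2rg'+r^2g''=g\bigl[(1-rh)^2-r^2h'\bigr]\geq0 .
\end{equation}
With $z=(r-m)/(1+g)$, we have $\psi_r'=m+2zg+z^2g'$ and $z'=-(g+zg')/(1+g)$. Therefore,
\begin{equation}\label{eq:psi2}
\psi_r''=g+2zg'+z^2g''-\frac{2(g+zg')^2}{1+g}=g\bigl[\theta\,(1-zh)^2-z^2h'\bigr]\geq0 .
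\end{equation}
These computations use $0<g\leq1$, but not $g(0)=1$. In the general case, replace $\log g(t)$ by $\int\log g(t+\varepsilon s)\,\omega(s)\d s$, where $\omega$ is a smooth probability density supported in $[1,2]$. The resulting functions are smooth and log-convex, and they converge to $g$ locally uniformly as $\varepsilon\downarrow0$. Convexity of $\varphi_r$ and $\psi_r$ is preserved in the limit.
\end{proof}

Recall that $V$ is smaller than $V'$ in the \emph{convex order} if $\e[\phi(V)]\leq\e[\phi(V')]$ for all convex functions $\phi$.

\begin{theorem}\label{th:char}
For a service time $B$ with values in $(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $B$ is DFR.
\item[(ii)] For all $u,v>0$, every timetable with means $(v,u)$ has mean sojourn time at least $\Phi(v,u)/(u+v)$, which is the value for constant visit and intervisit times.
\item[(iii)] For every intervisit time $U$, the mean sojourn time \eqref{eq:ES} is nondecreasing in $V$ with respect to the convex order.
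\item[(iv)] For every constant intervisit time $u>0$ and all $0<\delta\leq v$, independent visit times equal to $v-\delta$ or $v+\delta$ with probability $\frac12$ each give a mean sojourn time that is at least as large as the one for the constant visit time $v$.
\end{enumerate}
\end{theorem}

Before giving the proof, we point out why the necessity of (i) is not obvious. Randomising the visit time reduces the success probability $\e[F(V)]$ as soon as $B$ has a decreasing density, which is a weaker property than DFR. Also, \eqref{eq:phi2} would force $h'\leq0$ if we could choose $r=1/h$. However, a positive intervisit time only produces values $r>m/F$. The last step of the proof shows that these values suffice.

\begin{proof}
(i)$\Rightarrow$(ii). Take $r=R(v,u)$, and let $\alpha+\beta t$ be a supporting line of the convex function $\psi_r$ at $v$. By \eqref{eq:lb},
$$
\int_0^Tx(t)\d t\geq r(T-a(T))+\alpha n(T)+\beta a(T)-r^2/2 .
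$$
So the mean sojourn time is at least $(ru+\psi_r(v))/(u+v)$. By \eqref{eq:dual}, this equals $\Phi(v,u)/(u+v)$.

(i)$\Rightarrow$(iii). Variables that are comparable in the convex order have the same mean. The claim thus follows from Lemma~\ref{l:cx} and
$$
\e[M(V)]+\frac{(u+\e[m(V)])^2}{\e[F(V)]}=\sup_r\bigl(2ru+\e[\varphi_r(V)]\bigr).
$$

Statement (iv) is a special case of (iii). It also follows from (ii), since almost every realisation of the timetable in (iv) has means $(v,u)$.

(iv)$\Rightarrow$(i). With $V=v\pm\delta$, the assumption reads
\begin{equation}\label{eq:coin}
\e[M(V)]+\frac{(u+\e[m(V)])^2}{\e[F(V)]}\geq M(v)+\frac{(u+m(v))^2}{F(v)} .
\end{equation}

\emph{Step 1: regularity.} If $b=\inf\{t:F(t)>0\}$ were positive, then $v=\delta=3b/4$ would make the left-hand side finite and the right-hand side infinite. So $F>0$ on $(0,\infty)$. Dividing \eqref{eq:coin} by $u^2$ and letting $u\to\infty$ gives $\e[F(V)]\leq F(v)$, that is, $g$ is midpoint convex. Being monotone and right-continuous, $g$ is then convex and continuous on $[0,\infty)$.

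Let $f$ be the right derivative of $F$. It is nonincreasing, and $tf(t)\leq F(t)$. On the interval $I=\{t>0:g(t)>0\}$, the function $h=f/g$ is right-continuous and locally of bounded variation. Since $f$ is nonincreasing and $1/g$ is locally Lipschitz, the singular part of the measure $\mathrm dh$ is nonpositive. In other words, $\mathrm dh\leq h'(t)\d t$, where $h'$ is the almost everywhere derivative.

\emph{Step 2: a differential inequality.} Let $v\in I$ be a point at which $f$ is differentiable; almost every point is of this kind. Then $M$, $m$ and $F$ have second-order expansions at $v$. Put $x=(u+m(v))/F(v)$. As $\delta\downarrow0$, the left-hand side of \eqref{eq:coin} minus the right-hand side equals
$$
\tfrac12\delta^2\bigl(g-2xf-x^2f'\bigr)+o(\delta^2)=\tfrac12\delta^2g\bigl[(1-xh)^2-x^2h'\bigr]+o(\delta^2),
$$
with all functions evaluated at $v$. Hence $h'(v)\leq(h(v)-1/x)^2$. Write $q=F/m$. As $u$ ranges over $(0,\infty)$, $1/x$ ranges over $(0,q(v))$. Taking the infimum over $u$ and using Step~1, we obtain
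\begin{equation}\label{eq:ric}
\mathrm dh\leq\bigl((h-q)^+\bigr)^2\d t\qquad\mbox{on }I .
\end{equation}

\emph{Step 3: $h\leq q$.} Let $w=hm-F=m(h-q)$. Then $\mathrm dw=m\d h$, so $w$ has no upward jumps. Furthermore, $q$ is locally Lipschitz with $q'=gw/m^2$ almost everywhere. Suppose that $w(t_1)>0$ for some $t_1\in I$. Let $(t_0,t_1]$ be the largest interval of this form in $I$ on which $w>0$; it is nonempty because $w(t_1-)\geq w(t_1)$. On this interval $q$ increases, and since $m(t)\leq t$,
$$
h(t)\leq\frac{F(t)}{t\,g(t)}\leq\frac{q(t)}{g(t)}\leq\frac{q(t_1)}{g(t_1)}=:K .
$$
We claim that $w(t_0+)=0$. If $t_0=0$, this follows from $0<w\leq Km$. If $t_0>0$, then $w(t_0+)=w(t_0)\leq w(t_0-)$, and a positive value would contradict the maximality of the interval. By \eqref{eq:ric}, $\mathrm dw\leq(h-q)w\d t\leq Kw\d t$ on $(t_0,t_1]$. Gronwall's inequality now gives $w(t_1)\leq0$, a contradiction.

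Thus $h\leq q$ on $I$, and \eqref{eq:ric} shows that $h$ is nonincreasing. In particular, the continuous function $g$ cannot reach zero in finite time. So $I=(0,\infty)$ and $B$ is DFR.
\end{proof}

\begin{remark}
Theorem~\ref{th:char} has consequences for the whole system. By \eqref{eq:ES}, $V_i$ affects the other queues only through its mean and its variance. So if $B_i$ is DFR, making $V_i$ smaller in the convex order harms no queue. Conversely, suppose that $B_1$ is not DFR, and take $u,v,\delta$ for which (iv) fails. Add a second queue with exponential service and a fixed visit time $v_2>0$, where $v_2+d=u$. If $\lambda_2/\lambda_1$ is small, tossing the coin at queue 1 strictly reduces the mean sojourn time of an arbitrary customer.
\end{remark}

\section{Numerical results and an extreme case}\label{s:num}
The gain from randomisation is visible for ordinary distributions. Take $u=2$ and $\e[V]=1$, and let the mean service time be 2. Equation~\eqref{eq:ES} gives the following mean sojourn times.
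\begin{center}
\begin{tabular}{lcc}
\hline
Service time & $V=1$ & $V=0$ or $2$, equally likely\\
\hline
Exponential & 6.06 & 6.89\\
Erlang with two phases & 10.07 & 7.97\\
\hline
\end{tabular}
\end{center}

One might suspect that randomisation only repairs a badly chosen mean. We show that this is not so. Let $N=2$, $d=1$ and $b\geq1$. At queue 1, let $\lambda_1=1$ and $g_1(t)=(1+t)^{-1/2}$, which is DFR (with infinite mean). At queue 2, let $\lambda_2=b^{-2}$ and $B_2=b$.

A fixed-time rule with finite mean sojourn times needs $v_2\geq b$, so its cycle time $c$ is at least $b$. With $u_1=c-v_1$, we have
$$
\Phi_1(v_1,u_1)\geq M_1(v_1)+\tfrac12u_1^2\geq\tfrac12g_1(c)(v_1^2+u_1^2)\geq\tfrac14g_1(c)\,c^2 .
$$
Hence \emph{every} fixed-time rule has $\lambda_1\e[S_1]+\lambda_2\e[S_2]\geq b/(4\sqrt{1+b})$.

Now let $V_1=1$, and let $V_2$ equal $b$ with probability $b^{-2}$ and 0 otherwise. The intervisit time of queue 1 has mean at most 2 and variance at most 1, so $\e[S_1]$ is bounded in $b$. At queue 2, the intervisit time equals 2, and $\e[M_2(V_2)]=1/2$, $\e[m_2(V_2)]\leq1$ and $\e[F_2(V_2)]=b^{-2}$. Thus $\lambda_2\e[S_2]\leq9/2$. The mean sojourn time of an arbitrary customer is therefore smaller than under the best fixed-time rule by a factor of order at least $\sqrt b$.

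\section{Control of the visit times}\label{s:control}
We now minimise the mean number of customers in the system or, equivalently, the mean sojourn time of an arbitrary customer. The order of the visits remains cyclic. Under the fixed-time rule $\mathbf v$, this mean number is
$$
L(\mathbf v)=\frac1c\sum_{i=1}^N\lambda_i\Phi_i(v_i,c-v_i),\qquad c=d+\sum_{i=1}^Nv_i .
$$

\subsection{Optimal timetables}
\begin{theorem}\label{th:opt}
Suppose that all service times are DFR. Then $L$ attains its minimum $L^*$ on $(0,\infty)^N$, and every point that is a local minimum in each coordinate separately is a global minimum. Moreover, there is a constant $K_0$ such that, for every timetable and every $T>0$,
\begin{equation}\label{eq:opt}
\int_0^T\sum_{i=1}^N\e[X_i(t)]\d t\geq L^*T-K_0 .
\end{equation}
\end{theorem}

In particular, nothing is gained in the long run by alternating long and short visits, or by passing a lightly loaded queue without stopping in some of the cycles.

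\begin{proof}
Write $u_i=c-v_i$. We have $\Phi_i(v_i,u_i)\geq u_i^2/(2F_i(v_i))$, where $u_i\geq d$ and $\max_iu_i\geq c/2$. Hence $L\geq c\min_i\lambda_i/8$, and $L\geq\lambda_id^2/(2cF_i(v_i))$ for every $i$. So the continuous function $L$ has compact sublevel sets in $(0,\infty)^N$, and the minimum is attained.

Let $\mathbf v^*$ be a local minimum in each coordinate, and let $L^\circ=L(\mathbf v^*)$. Put $r_i=R_i(v_i^*,u_i^*)>0$, and write $\psi_i$ for the function $\psi_{r_i}$ of queue $i$. Define $\beta_i$, $\alpha_i$ and $\Delta_i$ by
\begin{equation}\label{eq:beta}
\lambda_i\beta_i=L^\circ-\sum_{j\neq i}\lambda_jr_j,\qquad\alpha_i=\psi_i(v_i^*)-\beta_iv_i^*,\qquad\Delta_i(t)=\psi_i(t)-\alpha_i-\beta_it .
\end{equation}
Substituting \eqref{eq:dual} into $L$ gives, for every $\mathbf v$,
\begin{multline*}
c\,(L(\mathbf v)-L^\circ)=\Bigl[d\Bigl(\sum_i\lambda_ir_i-L^\circ\Bigr)+\sum_i\lambda_i\alpha_i\Bigr]+\sum_i\lambda_i\Delta_i(v_i)\\
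+\frac12\sum_i\lambda_i\theta_i(v_i)\bigl(R_i(v_i,u_i)-r_i\bigr)^2 .
\end{multline*}
Taking $\mathbf v=\mathbf v^*$ shows that the term in square brackets is zero. The last sum is $O(|\mathbf v-\mathbf v^*|^2)$, because each $R_i$ is locally Lipschitz. Varying only $v_i$, we find that $\Delta_i(t)\geq-O((t-v_i^*)^2)$ near $v_i^*$. Since $\Delta_i$ is convex by Lemma~\ref{l:cx} and vanishes at $v_i^*$, it follows that
\begin{equation}\label{eq:Delta}
\Delta_i(t)\geq0\qquad\mbox{for all }t\geq0 .
\end{equation}

Now consider any sequence of visits in cyclic order. Let $D=T-\sum_ia_i(T)$ be the time spent switching in $[0,T]$. If $k$ cycles are completed before $T$, then $n_i(T)$ and $D/d$ both lie in $[k,k+1]$. Using \eqref{eq:beta} and the vanishing of the square bracket, we get
\begin{align}
\sum_i\lambda_i\bigl[r_i(T-a_i(T))+\alpha_in_i(T)+\beta_ia_i(T)\bigr]
&=L^\circ T+\sum_i\lambda_i\alpha_i\Bigl(n_i(T)-\frac Dd\Bigr)\nonumber\\
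&\geq L^\circ T-\sum_i\lambda_i|\alpha_i| .\label{eq:book}
\end{align}
Together, \eqref{eq:lb}, \eqref{eq:Delta} and \eqref{eq:book} prove \eqref{eq:opt} with $L^\circ$ in place of $L^*$ and $K_0=\sum_i\lambda_i(|\alpha_i|+r_i^2/2)$. Applying this to an optimal fixed-time rule shows that $L^\circ=L^*$.
\end{proof}

\subsection{Dynamic control}
A \emph{feedback rule} ends each visit at a stopping time. It may use the entire history of all queues, including the elapsed service time of every customer, as well as independent randomisation. It does not know future arrivals or remaining service times.

Let the arrival rates be $\kappa\lambda_1,\ldots,\kappa\lambda_N$. The optimal fixed-time rule does not depend on $\kappa$, and it keeps $\kappa L^*$ customers in the system on average. Let $L^{\rm fb}(\kappa)$ be the infimum, over all feedback rules, of $\liminf_{T\to\infty}T^{-1}\int_0^T\sum_i\e[X_i(t)]\d t$.

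\begin{theorem}\label{th:fb}
Suppose that each $B_i$ has a bounded, continuously differentiable failure rate $h_i$ on $[0,\infty)$, which is either constant or satisfies $h_i'<0$. Then
$$
0<\liminf_{\kappa\to\infty}\bigl(\kappa L^*-L^{\rm fb}(\kappa)\bigr)\leq\sup_{\kappa>0}\bigl(\kappa L^*-L^{\rm fb}(\kappa)\bigr)<\infty .
$$
\end{theorem}

The assumption holds for exponential and hyperexponential service times, and for the Pareto tails $(1+t/b)^{-a}$. The queue lengths fluctuate on the scale $\sqrt\kappa$, so one might expect a saving of that order. The saving is smaller because changing a visit by $\varepsilon$ in response to a fluctuation gains an amount of order $\varepsilon\sqrt\kappa$, but costs an amount of order $\varepsilon^2\kappa$.

The following lemma makes this precise for an arbitrary stopping time. Fix a minimiser $\mathbf v^*$ and one queue. Let $v=v_i^*$ and $u=u_i^*$, let $r,\alpha,\beta,\Delta$ be as in the previous proof, and let $\nu=\kappa\lambda_i$. Put
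$$
W(y)=\tfrac12\bigl((r-y)^+\bigr)^2 .
$$

\begin{lemma}\label{l:visit}
Under the assumptions of Theorem~\ref{th:fb}, there is a constant $K_1$ with the following property. Let $\nu\geq1$, let a visit start at time $0$ with any number $X(0)$ of customers, and let it end at a bounded stopping time $\tau$. Then
\begin{equation}\label{eq:visit}
\e\Bigl[\int_0^\tau\frac{X(t)}\nu\d t+W\Bigl(\frac{X(0)}\nu\Bigr)-W\Bigl(\frac{X(\tau)}\nu\Bigr)-\alpha-\beta\tau\Bigr]\geq-\frac{K_1}\nu .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: constants.} At $t=v$, the quantity $z$ in \eqref{eq:psi2} equals $(u+m(v))/F(v)>0$. If $h$ is a constant $\mu$, then $zh-1=\mu u/F(v)>0$. Otherwise, $h'(v)<0$. In both cases $\Delta''(v)>0$. As $\Delta$ is convex and $\Delta(v)=\Delta'(v)=0$, it grows at least linearly at infinity. Since $\psi_r(t)\leq tm(t)+r^2/2$, there is a $k>0$ with $m(k)>\beta$. Put $\eta=2(m(k)-\beta)/k^2$. Choose $H>v$, and then $\gamma>0$, such that
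\begin{equation}\label{eq:H}
\tfrac12\Delta(H)\geq\tfrac12r^2+|\beta|k+1/\eta,\qquad|\Delta'(t)|\geq2\gamma|t-v|\quad\mbox{for }0\leq t\leq H .
\end{equation}
None of these constants, and none of the implied constants below, depends on $\nu$, $X(0)$ or $\tau$.

\emph{Step 2: truncation.} Mark $\min(X(0),\lceil\nu r\rceil)$ of the initial customers and all later arrivals. Let $\nu y(t)$ be the number of marked customers that would be present at time $t$ if the visit never ended. Then $x=y(0)\leq r+1$, and $y\leq X/\nu$ on $[0,\tau]$. Also,
$$
W(X(0)/\nu)=W(x)\geq\tfrac12(r-x)^2-\frac1{2\nu^2}.
$$
The function $W$ is nonincreasing, takes values in $[0,r^2/2]$ for $y\geq0$, and satisfies $W(y)\leq\frac12(r-y)^2$. With $\tau'=\min(\tau,H)$, the random variable in \eqref{eq:visit} is therefore at least $J_1+J_2-1/(2\nu^2)$, where
\begin{align*}
J_1&=\int_0^{\tau'}y(t)\d t+\tfrac12(r-x)^2-\tfrac12(r-y(\tau'))^2-\alpha-\beta\tau',\\
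J_2&=\mathbf 1_{\{\tau>H\}}\Bigl(\int_H^\tau(y(t)-\beta)\d t-\tfrac12r^2\Bigr).
\end{align*}

\emph{Step 3: long visits.} Let $\nu Z(t)$ be the sum of $\min(B,k)$ over the customers who arrive in $(H,H+t]$. For $t\geq k$ we have $\int_H^{H+t}y(s)\d s\geq Z(t-k)$. Hence, on $\{\tau>H\}$,
$$
\int_H^\tau(y(t)-\beta)\d t\geq-|\beta|k-\sup_{t\geq0}\bigl(\beta t-Z(t)\bigr).
$$
The process $Z$ is compound Poisson, and
$$
\log\e[e^{-\eta Z(1)}]\leq-\eta m(k)+\frac{\eta^2k^2}{2\nu}\leq-\eta\beta .
$$
So $e^{\eta(\beta t-Z(t))}$ is a supermartingale. As in Kingman's bound~\cite{kingman}, the supremum exceeds $s$ with probability at most $e^{-\eta s}$, and its mean is at most $1/\eta$. It is independent of the event $\{\tau>H\}$. By \eqref{eq:H} and $\Delta\geq0$,
\begin{equation}\label{eq:J2}
\e[J_2]\geq-\tfrac12\Delta(H)\,\p[\tau>H]\geq-\tfrac12\e[\Delta(\tau')].
\end{equation}

\emph{Step 4: the main term.} Let $\nu\rho(t)$ be the sum, over the marked customers present at time $t$, of $h$ evaluated at their elapsed service times. The process $y$ jumps by $1/\nu$ with intensity $\nu$, and by $-1/\nu$ with intensity $\nu\rho(t)$. Compensating $\frac12(r-y)^2$ and applying optional stopping gives
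$$
\e[J_1]=\e\Bigl[\int_0^{\tau'}G(t)\d t-\alpha-\beta\tau'\Bigr],\qquad G=r+(y-r)\rho-\frac{1+\rho}{2\nu}.
$$
The means of $y$ and $\rho$ are $\bar y=xg+m$ and $\bar\rho=xgh+F=1-\bar y'$.

For $t\leq H$, each of $\nu y(t)$ and $\nu\rho(t)$ is a sum of at most $\nu(r+1)$ independent bounded variables and an independent compound Poisson variable. The latter has bounded jumps and parameter at most $\nu H$. So the eighth central moments of $y(t)$ and $\rho(t)$ are $O(\nu^{-4})$. With $\ell=G-\e[G]$, it follows that, uniformly on $[0,H]$,
$$
\e[G(t)]=r+(\bar y(t)-r)\bar\rho(t)+O(1/\nu),\qquad\e[\ell(t)^4]=O(\nu^{-2}).
$$
By \eqref{eq:id}, for every $t\geq0$,
$$
\int_0^t\bigl(r+(\bar y-r)\bar\rho\bigr)\d s=\int_0^t\bar y\d s+\tfrac12(r-x)^2-\tfrac12(r-\bar y(t))^2\geq\psi_r(t).
$$
Since $\e[\int_0^v\ell(t)\d t]=0$, we conclude from this and \eqref{eq:J2} that
$$
\e[J_1+J_2]\geq\e\Bigl[\tfrac12\Delta(\tau')+\int_v^{\tau'}\ell(t)\d t\Bigr]-O(1/\nu).
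$$
Now $\Delta(\tau')$ is the integral of $|\Delta'|$ over the interval between $v$ and $\tau'$. By \eqref{eq:H}, whatever the value of $\tau'$,
$$
\tfrac12\Delta(\tau')+\int_v^{\tau'}\ell(t)\d t\geq-\int_0^H\bigl(|\ell(t)|-\gamma|t-v|\bigr)^+\d t .
$$
For $|t-v|\leq\nu^{-1/2}$, we bound the mean of the last integrand by $\e[|\ell(t)|]=O(\nu^{-1/2})$. For all other $t$, we bound it by $\e[\ell(t)^4]/(\gamma|t-v|)^3=O(\nu^{-2}|t-v|^{-3})$. Each range contributes $O(1/\nu)$ to the integral, which proves \eqref{eq:visit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fb}]
\emph{The upper bound.} The saving never exceeds $\kappa L^*$, so we may assume that $\kappa\lambda_i\geq1$ for all $i$. Fix a feedback rule, a horizon $T$ and a queue. Between visits, when $X/\nu=y$, the process $W(X/\nu)$ has drift
$$
\nu\bigl(W(y+1/\nu)-W(y)\bigr)\leq W'(y)+\frac1{2\nu}\leq y-r+\frac1{2\nu}.
$$
So over the intervisit periods in $[0,T]$, the integral of $X/\nu$ minus the increments of $W(X/\nu)$ has mean at least $r\,\e[T-a(T)]-T/(2\nu)$. To each visit, cut off at $T$, we apply Lemma~\ref{l:visit} conditionally on the history at its polling instant. There are at most $T/d+1$ visits. The increments of $W$ add up to at least $-r^2/2$. After multiplying by $\nu$, we obtain
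$$
\int_0^T\e[X(t)]\d t\geq\nu\,\e\bigl[r(T-a(T))+\alpha n(T)+\beta a(T)\bigr]-\frac{\nu r^2}2-\frac T2-K_1\Bigl(\frac Td+1\Bigr).
$$
We sum over the queues, taking for $K_1$ the largest of the $N$ constants. Inequality \eqref{eq:book} holds on every sample path, and therefore
$$
L^{\rm fb}(\kappa)\geq\kappa L^*-N\Bigl(\frac12+\frac{K_1}d\Bigr).
$$

\emph{The lower bound.} Consider the rule that follows $\mathbf v^*$ with one exception. Let $Q$ be the number of arrivals at queue 2 during the first $v_1^*$ time units of a visit to queue 1. If $Q<\e[Q]$, that visit is extended by $\varepsilon\in(0,1]$. The visit times at queue 1 are then independent copies of a variable $V_1$. They are independent of the input of every queue except queue 2, so \eqref{eq:ES} applies to all these queues.

At queue 2, the visit time is constant and the intervisit time is $U=u_2^*+\varepsilon\mathbf 1_{\{Q<\e[Q]\}}$. It is independent of the number of customers present when the intervisit period begins. Let $A(t)$ be the number of arrivals at queue 2 within $t$ time units from that moment. As $U$ is a stopping time, $\e[A(U)]=\kappa\lambda_2\e[U]$. So the mean queue lengths at the beginning and at the end of a visit are as in Section~\ref{ss:iid}. The only term of that computation which changes is the waiting time of the new arrivals during the intervisit period. By the independence of Poisson increments, it changes by
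$$
\e\Bigl[\int_0^U(A(t)-\kappa\lambda_2t)\d t\Bigr]=\varepsilon\,\e\bigl[(Q-\e[Q])\mathbf 1_{\{Q<\e[Q]\}}\bigr]=-\frac\varepsilon2\,\e\bigl[|Q-\e[Q]|\bigr].
$$
The system regenerates whenever it is empty at a polling instant of queue 1. Its long-run mean number of customers is thus
$$
\kappa\widetilde L-\frac{\varepsilon\,\e[|Q-\e[Q]|]}{2(u_1^*+\e[V_1])},
$$
where $\widetilde L$ is the value of $\sum_i\lambda_i\e[S_i]$ given by \eqref{eq:ES} for the visit times $V_1,v_2^*,\ldots,v_N^*$.

All $F_i$ are twice continuously differentiable, $|V_1-v_1^*|\leq\varepsilon$, and the gradient of $L$ vanishes at $\mathbf v^*$. Hence, uniformly in $\kappa$,
$$
\widetilde L=L(\e[V_1],v_2^*,\ldots,v_N^*)+O(\varepsilon^2)=L^*+O(\varepsilon^2).
$$
Moreover, $Q$ is Poisson with mean $\kappa\lambda_2v_1^*$, so $\e[|Q-\e[Q]|]\sim\sqrt{2\kappa\lambda_2v_1^*/\pi}$. For large $\kappa$, the rule therefore saves at least $C_1\varepsilon\sqrt\kappa-C_2\varepsilon^2\kappa$ customers, with positive constants $C_1$ and $C_2$. The choice $\varepsilon=C_1/(2C_2\sqrt\kappa)$ gives a saving of $C_1^2/(4C_2)$.
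\end{proof}

Quadratic functions of the queue lengths are a familiar source of performance bounds; see Bertsimas, Paschalidis and Tsitsiklis~\cite{bpt} and Kumar and Kumar~\cite{kumar}. What is special in the present model is that, for DFR service times, the resulting bound on timetables is attained. Vlasiou and Yechiali~\cite{vy} found that the queue lengths at the start of a cycle are irrelevant for choosing the order that maximises the throughput of that cycle. Theorem~\ref{th:fb} is a long-run counterpart for the lengths of the visits. Under its assumptions, information on the queues does help, but the reduction in the mean sojourn time that it allows is of exact order $1/\kappa$.

\begin{thebibliography}{99}
\bibitem{agh} E.~Altman, B.~Gaujal and A.~Hordijk. \emph{Discrete-Event Control of Stochastic Networks: Multimodularity and Regularity}. Lecture Notes in Mathematics 1829, Springer, 2003.
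\bibitem{bpt} D.~Bertsimas, I.~Ch.~Paschalidis and J.~N.~Tsitsiklis. Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance. \emph{Annals of Applied Probability}, 4, 1994.
\bibitem{bonomo} O.~L.~Bonomo, U.~Yechiali and S.~Reuveni. Queues with service resetting. arXiv:2311.07770.
\bibitem{boon} M.~A.~A.~Boon, R.~D.~van der Mei and E.~M.~M.~Winands. Applications of polling systems. arXiv:1408.0136.
\bibitem{evans} M.~R.~Evans and S.~Ray. Stochastic resetting prevails over sharp restart for broad target distributions. arXiv:2410.01941.
\bibitem{ghl} B.~Gaujal, A.~Hordijk and D.~van der Laan. On the optimal open-loop control policy for deterministic and exponential polling systems. \emph{Probability in the Engineering and Informational Sciences}, 21, 2007.
\bibitem{hajek} B.~Hajek. The proof of a folk theorem on queuing delay with applications to routing in networks. \emph{Journal of the ACM}, 30, 1983.
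\bibitem{jk} A.~K.~Jayawardene and O.~Kella. M/G/$\infty$ with alternating renewal breakdowns. \emph{Queueing Systems}, 22, 1996.
\bibitem{kingman} J.~F.~C.~Kingman. A martingale inequality in the theory of queues. \emph{Proceedings of the Cambridge Philosophical Society}, 60, 1964.
\bibitem{kumar} S.~Kumar and P.~R.~Kumar. Performance bounds for queueing networks and scheduling policies. \emph{IEEE Transactions on Automatic Control}, 39, 1994.
\bibitem{lsz} M.~Luby, A.~Sinclair and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47, 1993.
\bibitem{mellor} E.~Mellor, K.~Glazebrook, K.~Lin and R.~Shone. Robust patrol in a dispersed environment. arXiv:2608.10935.
\bibitem{pal} A.~Pal and S.~Reuveni. First passage under restart. \emph{Physical Review Letters}, 118:030603, 2017.
\bibitem{pang} G.~Pang and Y.~Zhou. G/G/$\infty$ queues with renewal alternating interruptions. \emph{Advances in Applied Probability}, 48, 2016.
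\bibitem{takagi} H.~Takagi. \emph{Analysis of Polling Systems}. MIT Press, 1986.
\bibitem{vidmar} M.~Vidmar. On laws exhibiting universal ordering under stochastic restart. arXiv:1904.10495.
\bibitem{vy} M.~Vlasiou and U.~Yechiali. M/G/$\infty$ polling systems with random visit times. \emph{Probability in the Engineering and Informational Sciences}, 22, 2008. arXiv:1404.5556.
\end{thebibliography}

\end{document}
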